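# Counting more sources than sensors in random CANDECOMP/PARAFAC models: the number of snapshots up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a CANDECOMP/PARAFAC (CP) model to array data requires the number of sources $R$. Detectors that estimate the ranks of unfolded matrices find fewer sources than the number of sensors $M$, however many snapshots are collected. We determine how many snapshots an arbitrary detector needs when $R/M\to\infty$. The tensor is real and has fixed order $N\ge3$. Its spatial factors are Gaussian, with comparable lengths that sum to $n$. The source samples are i.i.d. and sub-Gaussian, and the noise is white and Gaussian with variance $\sigma^2$. The signal-to-noise ratio is bounded, and $\sigma^2$ is at most polynomial in $n$. Let $k$ be the lowest order at which the source cumulant is non-zero and $R\le M^k/n$. We prove that, up to powers of $\log n$, exact detection takes $n((R+\sigma^2)/M)^k$ snapshots, unless $R$ is within a power of $\log n$ of a point where $k$ changes. With fewer snapshots, no test separates $R$ sources from $R+1$ asymptotically better than guessing. With more, a cumulant search of exponential complexity succeeds. Thus the number of detectable non-Gaussian sources grows without bound, along a staircase with polynomially long plateaus. For Gaussian sources and polynomially many snapshots, it stops near $M^2/n$.

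## 1. Introduction

In array processing, the CANDECOMP/PARAFAC (CP) model describes an array whose steering vectors are Kronecker products of shorter vectors [1]. The data form an $N$th-order tensor with $N-1$ spatial modes and one temporal mode. Each source contributes a rank-one term, and the number of these terms must be found before the model can be fitted.

For matrix data, the standard solution is the minimum description length (MDL) rule of Wax and Kailath [2]. Liu et al. [3] carried it over to tensors by combining the eigenvalues of all generalized unfoldings. Their consistency analysis lets one dimension length, typically the number of snapshots $T$, tend to infinity. They name as the drawback of the method that it fails once the rank exceeds the size of the most nearly square unfolding. For an array of $M$ sensors with $T\ge M$, that size is $M$.

This limit is not intrinsic, since exact higher-order cumulants can identify more sources than sensors [4,5]. With a finite record, however, two questions remain. How many snapshots are needed to count $R$ sources? Could a detector that uses the whole likelihood, and only counts the sources without locating them, manage with far fewer snapshots than a cumulant method?

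We answer both questions, up to logarithmic factors, for Gaussian spatial factors of comparable lengths, i.i.d. sub-Gaussian sources, and a bounded signal-to-noise ratio (SNR), with all quantities polynomial in the array size. The Gaussian factor model simulated in [3] is a special case. There are two contributions.

First, we give a detector that uses the cumulants of one order $k$ and counts nearly $M^k/n$ sources, where $n$ is the number of spatial parameters of one source.

Second, and mainly, we prove a matching lower bound for all detectors. It holds even if the detector knows the noise power, the source distribution, and that the answer is $R$ or $R+1$. The difficulty is that a long record determines the low-order cumulants very accurately. We show that, once $R$ is slightly above $M^j/n$, the other sources can be moved imperceptibly so as to reproduce the contribution of one more source to all cumulants up to order $j$.

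Section 2 sets up the model, and Section 3 discusses earlier results. Section 4 presents the detector and the two theorems. Section 5 gives examples, and Section 6 concludes. The proofs are in the appendices.

## 2. Notations and data model

**Notations.** The symbols $\circ$ and $\otimes$ are the outer and Kronecker products. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, and $d_{\rm TV}$ for total variation distance. The order $N\ge3$ is fixed, and
$$L=N-1,\qquad M=I_1\cdots I_L,\qquad n=I_1+\dots+I_L,\qquad T=I_N .$$
Limits are taken as $n\to\infty$. The positive constants $c,C$ do not depend on $n$ and may change from line to line, and $f\lesssim g$ means $f\le Cg$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

The observation is the real tensor
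$$\mathcal Y=\sum_{r=1}^R a_r^{(1)}\circ\cdots\circ a_r^{(L)}\circ s_r+\sigma\mathcal Z .\tag{1}$$
All factors and the noise are independent, and we assume the following.

* **(A1)** $I_l\ge cn$ for $l=1,\dots,L$. Hence $M$ is of order $n^L$.
* **(A2)** The entries of the $a_r^{(l)}$ and of $\mathcal Z$ are i.i.d. $\mathcal N(0,1)$.
* **(A3)** The entries $s_{rt}$ of the $s_r$ are i.i.d. with a fixed law $\nu$ of mean zero and variance one, and $\mathbb E e^{\lambda s_{rt}}\le e^{C\lambda^2}$ for all real $\lambda$.

The SNR is $R/\sigma^2$. Let $\kappa_j$ be the $j$th cumulant of $\nu$, so that $\kappa_2=1$. For given $\sigma$, let $P_R$ be the law of $\mathcal Y$. Put
$$\varrho=1+\frac{R+\sigma^2}{M}.$$

Collect the spatial factors of source $r$ in a vector $\theta_r\in\mathbb R^n$, and define
$$u(\theta)=M^{-1/2}\,a^{(1)}\otimes\cdots\otimes a^{(L)} .$$
The snapshots are then
$$y_t=\sqrt M\sum_{r=1}^R s_{rt}\,u(\theta_r)+\sigma z_t,\qquad t=1,\dots,T.\tag{2}$$
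The goal is to find $R$ exactly. The signal in (1) has tensor rank at most $M$, so for $R>M$ the number of sources is larger than the tensor rank.

## 3. State-of-the-art detectors and bounds

### 3.1. Eigenvalue and cumulant methods

One side of every unfolding of $\mathcal Y$ omits the temporal mode and has size at most $M$. The detectors in [2,3] therefore return at most $M-1$. The effect of a short record on eigenvalue detectors was studied by Nadakuditi and Edelman [6].

Virtual array theory [4] and the fourth-order method of [5] describe what can be identified from exact cumulants. Sufficient sample sizes for underdetermined mixtures with unstructured steering vectors are given in [7,8].

Ge and Ma [9] recover the components of a random tensor from the peaks of the associated polynomial. Jha, Mazzali and Xu [10] take this approach almost to the parameter-counting bound, for noiseless symmetric tensors of orders three and four with random sign components. They observe that the interference between components may be large and yet nearly constant. Our detector uses these two ideas.

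### 3.2. Lower bounds

In fixed dimension and strong noise, the lowest moment order that identifies a model governs its sample complexity [11,12]. Anderson et al. [13] give lower bounds for underdetermined mixtures in low dimension. These results do not describe the dependence on a growing array size.

For a single rank-one tensor in white noise, the second moment method gives the detection threshold up to constants [14,15]. It applies to (1) once the other sources are revealed. Revealing them, however, exposes the extra source in the covariance matrix, so this argument yields only the case $k=2$ of Theorem 4.2.

One might instead treat the other sources as Gaussian noise in the cumulant tensors. The central limit theorems for random tensors [16,17] require at least about as many summands as the tensor has entries. We must work with almost $n$ times fewer.

Our proof therefore uses a coupling. Offsetting a perturbation by shifting Gaussian variables, and correcting the residual in stages, is an idea from Malliavin calculus; see, for example, [18]. We combine it with an Edgeworth expansion and with Lindeberg's replacement method. To our knowledge, the resulting lower bounds for $k\ge3$ are new.

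## 4. Proposed detection algorithm and its optimality

### 4.1. Multilinear cumulant spectrum

Fix $k\ge2$ with $\kappa_k\ne0$. For each spatial mode, choose a $1/n$-net $\mathcal N_l$ of the unit sphere in $\mathbb R^{I_l}$ with at most $(3n)^{I_l}$ points. Let $\mathcal V$ be the set of Kronecker products of one point from each net. We write its elements as $v=x\otimes z$ with $x\in\mathcal N_1$, and we fix a reference point $v_0\in\mathcal V$.

**Definition 4.1.** Let $\chi(v)$ be the $k$th cumulant of $\langle v,y_t\rangle/\sqrt M$, conditional on the spatial factors. The *cumulant spectrum* is $\psi(v)=\chi(v)-\chi(v_0)$.

Cumulants add over independent variables, so
$$\chi(v)=\kappa_k\sum_{r=1}^R\langle u(\theta_r),v\rangle^k+\mathbf 1_{\{k=2\}}\frac{\sigma^2}{M}.\tag{3}$$
Subtracting $\chi(v_0)$ removes both the noise power and the mean interference.

### 4.2. Proposed detector

**Algorithm 1.** Source counting from the cumulant spectrum.

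1. Split the snapshots into $\lceil n\log^2n\rceil$ blocks of equal size, discarding any remainder.
2. For each $v\in\mathcal V$, estimate each of the first $k$ moments of $\langle v,y_t\rangle/\sqrt M$ by the median of its block averages. Convert the moments to a cumulant $\hat\chi(v)$, and put $\hat\psi(v)=\hat\chi(v)-\hat\chi(v_0)$.
3. Call $x\in\mathcal N_1$ *admissible* if, for some $z$,
$$|\hat\psi(x\otimes z)|\ge\frac{|\kappa_k|}2,\qquad
\max_{x'\in\mathcal N_1}\big|\hat\psi(x'\otimes z)-\langle x,x'\rangle^k\hat\psi(x\otimes z)\big|\le\frac1{\log n}.\tag{4}$$
4. Return the largest number $\hat R$ of admissible vectors whose pairwise inner products are at most $1/2$ in absolute value.

The second condition in (4) checks that the direction $z$ isolates a single source. The algorithm does not use $\sigma$.

### 4.3. Consistency

For a fixed integer $k\ge2$, put
$$\Lambda=(\log n)^{2Nk}.$$

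**Theorem 4.1.** *Assume (A1)–(A3), and fix $k\ge2$ with $\kappa_k\neq0$. If*
$$R\le\frac{M^k}{\Lambda n}\qquad\text{and}\qquad T\ge\Lambda\,n\varrho^k,\tag{5}$$
*then Algorithm 1 returns $\hat R=R$ w.o.p.*

The proof is in Appendix A.

**Remark 4.1.** Suppose that $\nu$ and $\sigma$ are known and that (5) holds for $R_{\max}$. Consider the exact MDL rule, which minimizes over $r\le R_{\max}$ the negative log-density of $P_r$ at $\mathcal Y$. This rule minimizes the sum of the $R_{\max}+1$ error probabilities. For Algorithm 1 that sum is negligible, because the bounds in Appendix A are uniform in $R$. Hence exact MDL also detects every $R\le R_{\max}$ w.o.p.

### 4.4. Optimality

**Theorem 4.2.** *Assume (A1)–(A3). Suppose that $\sigma^2\ge cR$, that $\sigma^2/M\to\infty$, and that $\sigma^2\le n^a$ for some fixed $a$. Fix any $k\ge2$. If*
$$R\ge\frac{\Lambda M^j}{n}\quad\text{for every }2\le j<k\text{ with }\kappa_j\ne0,
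\qquad\text{and}\qquad T\le\frac{n\varrho^k}{\Lambda},\tag{6}$$
*then*
$$d_{\rm TV}(P_R,P_{R+1})\to0 .$$
*Consequently, for every detector, the probabilities of correct detection under $P_R$ and $P_{R+1}$ sum to at most $1+o(1)$.*

The proof is in Appendix B.

**Remark 4.2.** Define
$$k(R)=\min\{k\ge2:\ \kappa_k\ne0,\ R\le M^k/n\}.$$
Under the noise assumptions of Theorem 4.2, the two theorems determine the required number of snapshots as $n\varrho^{k(R)}$, within a factor $\Lambda$ either way. The exceptions are the values of $R$ within a factor $\Lambda$ of some $M^j/n$ with $\kappa_j\ne0$.

By Marcinkiewicz's theorem, a non-Gaussian $\nu$ has infinitely many non-zero cumulants, so $k(R)$ exists. For Gaussian $\nu$ and $R\ge M^2n^{-1+\delta}$ with $\delta>0$ fixed, Theorem 4.2 applies with every $k$. In that case no polynomial number of snapshots suffices.

Solving for $R$ gives the number of detectable sources.

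**Corollary 4.1.** *Assume (A1)–(A3) and a fixed SNR. Let $T=\lceil n^\tau\rceil$ and $R=\lceil n^\rho\rceil$, with $\tau>1$ and $\rho>0$ fixed. Define*
$$\rho^*(\tau)=\max_{k\ge2:\ \kappa_k\ne0}\ \min\Big\{L+\frac{\tau-1}{k},\ Lk-1\Big\}.\tag{7}$$
*If $\rho<\rho^*(\tau)$, then Algorithm 1 with a maximizing $k$ is correct w.o.p. If $\rho>\rho^*(\tau)$, then $d_{\rm TV}(P_R,P_{R+1})\to0$.*

**Proof.** The term $k=2$ in (7) exceeds $L$, and the terms tend to $L$ as $k\to\infty$. So the maximum exists and exceeds $L$. If $\rho<\rho^*(\tau)$, a maximizing $k$ satisfies (5).

Let $\rho>\rho^*(\tau)$, and take the least $k$ with $\kappa_k\ne0$ and $Lk-1\ge\rho$. By (7), $\tau<1+k(\rho-L)$, and (6) follows. If there is no such $k$, then (6) holds for every sufficiently large $k$. ∎

## 5. Examples

Take a three-way array at fixed SNR, so that $M$ is of order $n^2$. The table lists consequences of Theorems 4.1 and 4.2. Here $\ll$ denotes a gap of a positive power of $n$, $R$ is at most polynomial in $n$, and logarithmic factors are omitted.

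| Source law | Number of sources | $k(R)$ | Snapshots required |
|---|---|---|---|
| Any law in (A3) | $n^2\ll R\ll n^3$ | 2 | $R^2/n^3$ |
| Gaussian | $n^3\ll R$ | none | more than any polynomial |
| Skewed, $\kappa_3\ne0$ | $n^3\ll R\ll n^5$ | 3 | $R^3/n^5$ |
| Uniform on $\{\pm1\}$ | $n^3\ll R\ll n^7$ | 4 | $R^4/n^7$ |
| Uniform on $\{\pm1\}$ | $n^7\ll R\ll n^{11}$ | 6 | $R^6/n^{11}$ |

For binary sources, the detectable number grows like $\sqrt T$ until $T$ reaches $n^3$. It then stays at $n^{3+o(1)}$, for every detector, until $T$ reaches $n^5$. Growth resumes at the rate $T^{1/4}$, and the next plateau extends from $T=n^{21}$ to $T=n^{31}$. The unfolding bound remains of order $n^2$ throughout.

## 6. Conclusion

For the random CP model (A1)–(A3) with bounded SNR and polynomially bounded parameters, we have found how many snapshots are needed to count many more sources than sensors. The answer is exact up to logarithmic factors and logarithmic windows around the transition points. One well-chosen cumulant order is as good as the full likelihood at this precision.

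The constants and the behavior inside the windows remain open, as does the lower bound for unbounded SNR. Algorithm 1 examines $e^{O(n\log n)}$ directions, so it establishes what is statistically possible and is not a practical method. The low-degree bounds for tensor decomposition in [19] suggest that polynomial-time detectors stop earlier.

## Appendix A. Proof of Theorem 4.1

Both appendices use the following standard inequalities.

* **Bernstein** [20, Theorem 2.10]. Let $X_r$ be independent, with $\sum_r\mathbb E|X_r|^m\le m!\,Vb^{m-2}/2$ for all $m\ge2$. Then $|\sum_r(X_r-\mathbb EX_r)|\le\sqrt{2Vp}+bp$ with probability at least $1-2e^{-p}$.
* **Matrix Bernstein** [21]. Let $X_r$ be independent centered $d\times d$ matrices with $\|X_r\|\le b$. Suppose that $\sum\mathbb EX_rX_r^{\sf T}$ and $\sum\mathbb EX_r^{\sf T}X_r$ have norms at most $V$. Then $\Pr(\|\sum X_r\|\ge t)\le2d\exp(-t^2/(2V+2bt/3))$.
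* **Hypercontractivity** [22]. A vector-valued polynomial $f$ of degree at most $m$ in standard Gaussian variables satisfies $\|f\|_{L^p}\le p^{m/2}\|f\|_{L^2}$ for $p\ge2$.

Put
$$b_r^{(l)}=\frac{a_r^{(l)}}{|a_r^{(l)}|},\qquad b_r=b_r^{(1)},\qquad \bar u_r=\bigotimes_{l} b_r^{(l)},\qquad \lambda_r=\kappa_k|u(\theta_r)|^k .$$
Since $R$ is polynomial in $n$, the following hold w.o.p.: $\lambda_r=\kappa_k+o(1)$ uniformly in $r$, and $|\langle b_r^{(l)},b_s^{(l)}\rangle|\le n^{-1/3}$ for all $l$ and $r\ne s$. By Gershgorin's theorem, every index set $\mathcal S$ of size at most $n^{1/4}$ then satisfies
$$\sum_{r\in\mathcal S}\langle b_r^{(l)},x\rangle^2\le2|x|^2\quad\text{for all }x.\tag{A.1}$$

Let $\eta=(\log n)^{-4}$ and $\mathcal S(v)=\{r:|\langle\bar u_r,v\rangle|>\eta\}$. By (A.1), $|\mathcal S(v)|\le2\eta^{-2}$. The Cauchy–Schwarz inequality and (A.1) in modes 1 and 2 give
$$\sum_{r\in\mathcal S(v)}|\langle\bar u_r,v\rangle|\le2 .\tag{A.2}$$

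**Step 1: interference.** Condition on the lengths of the factors, which are independent of their directions. Fix $v\in\mathcal V$ and let $t_r=\langle\bar u_r,v\rangle$. Let $X_r=\lambda_r\tilde t_r^{\,k}$, where $\tilde t_r$ is $t_r$ clipped to $[-\eta,\eta]$. By rotation invariance, $\mathbb EX_r$ does not depend on $v$.

We have $|X_r|\lesssim|t_r|^k$. Since $k-2/L\ge1$, we also have $|X_r|\lesssim\eta|t_r|^{2/L}$. Moreover $\mathbb E|t_r|^q\le(Cq/n)^{qL/2}$ for $q\ge2$. Hence, for $m\ge2$,
$$\mathbb E|X_r|^m\le C^m\eta^{m-2}\,\mathbb E|t_r|^{2k+2(m-2)/L}\le m!\,CM^{-k}(C\eta/n)^{m-2}.$$
Apply Bernstein's inequality with $p=n\log^2n$, and take a union bound over $\mathcal V$. W.o.p., for every $v$, the sum $\sum_rX_r$ is within
$$C\sqrt{pR/M^k}+Cp\eta/n\lesssim(\log n)^{-2}$$
of its mean.

By (A.2), the clipped terms with $r\in\mathcal S(v)$ contribute $O(\eta)$ in total. Also, $\mathcal S(v_0)$ is empty w.o.p. Therefore (3) gives
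$$\psi(v)=\sum_{r\in\mathcal S(v)}\lambda_r\langle\bar u_r,v\rangle^k+O\big((\log n)^{-2}\big)\qquad\text{for all }v\in\mathcal V.\tag{A.3}$$

**Step 2: sampling error.** By matrix Bernstein, $\|\sum_r\bar u_r\bar u_r^{\sf T}\|\lesssim R/M+\log^2n$ w.o.p. Given such spatial factors, $\langle v,y_t\rangle/\sqrt M$ is sub-Gaussian with scale $C\sqrt\varrho\,\log n$.

Let $B$ be the number of blocks. By Chebyshev's inequality, a block average estimates the $j$th moment within $C(\sqrt\varrho\log n)^j\sqrt{B/T}$ with probability at least $3/4$. By Hoeffding's inequality, the median does so with probability at least $1-e^{-B/8}$. This permits a union bound over $\mathcal V$.

The cumulant is a polynomial in the moments, homogeneous of degree $k$ when the $j$th moment has weight $j$. Thus, w.o.p.,
$$\max_{v\in\mathcal V}|\hat\psi(v)-\psi(v)|\lesssim(\sqrt\varrho\log n)^k\sqrt{B/T}\lesssim(\log n)^{-2}.$$
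So (A.3) also holds for $\hat\psi$.

**Step 3: counting.** Equations (A.2) and (A.3) imply
$$|\hat\psi(v)|\lesssim\max_r|\langle\bar u_r,v\rangle|+(\log n)^{-2}.\tag{A.4}$$
Applying (A.1) to the part of $x$ orthogonal to $b_r$ gives, for every $r$,
$$\big|\hat\psi(x\otimes z)-\lambda_r\langle\bar u_r,x\otimes z\rangle^k\big|\lesssim1-\langle b_r,x\rangle^2+(\log n)^{-2}.\tag{A.5}$$

Let $x\otimes z$ be formed from the net points nearest to the factors of $\bar u_r$. Then $\mathcal S(x'\otimes z)\subseteq\{r\}$ for every $x'$. By (A.3), $x$ is admissible.

Conversely, let $x$ be admissible, with $z$ as in (4). By (A.4), for some $r$ we can write $x=\alpha b_r+\beta e$, where $|\alpha|\ge c$ and $e$ is a unit vector orthogonal to $b_r$. Let $\phi=(\log n)^{-1/2}$. Compare the values of $\hat\psi(\cdot\otimes z)$ at the net points nearest to $b_r\cos\phi+e\sin\phi$ and to $b_r$.

By (A.5), the difference is $O(\phi^2)$. By (4), it equals
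$$k\alpha^{k-1}\beta\phi\,\hat\psi(x\otimes z)+O(\phi^2).$$
Hence $\beta=O(\phi)$.

Every admissible vector is therefore within $o(1)$ of some $\pm b_r$, and every $b_r$ is within $o(1)$ of an admissible vector. The $b_r$ are nearly orthogonal, so $\hat R=R$. ∎

## Appendix B. Proof of Theorem 4.2

Divide (2) by $\sigma$ and put $\varepsilon^2=M/\sigma^2$, so that
$$y_t=\varepsilon\sum_rs_{rt}\,u(\theta_r)+z_t .$$
The hypotheses imply that $\varepsilon\to0$, that $R$ and $T$ are at most polynomial in $n$, and that
$$T\varepsilon^{2k}\lesssim n/\Lambda.\tag{B.1}$$

In this appendix, $x\in\mathbb R^n$ is the parameter of the extra source. We condition it on $|x|\le2\sqrt n$, which changes $P_{R+1}$ negligibly. Let $x'$ be an independent copy of $x$. We use the fact that a Markov kernel increases neither the $L^1$ distance nor the chi-square divergence.

### B.1. Case I: $k=2$

Adding the $R$ common sources is a Markov kernel, so it suffices to compare one source with pure noise. The second moment of the likelihood ratio is
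$$\mathbb E_{x,x'}\Big[\mathbb E_{s,s'}\exp\big(\varepsilon^2ss'\langle u(x),u(x')\rangle\big)\Big]^T
\le\mathbb E\exp\big(CT\varepsilon^4\langle u(x),u(x')\rangle^2\big),$$
where we used (A3) and $\varepsilon\to0$.

Let $a,a'$ be the mode-1 parts of $x,x'$. By (B.1), the exponent is at most $C\langle a,a'\rangle^2/(n\Lambda)$. Removing the conditioning on $x$ costs a factor $1+o(1)$. Given $a'$, the variable $\langle a,a'\rangle$ is then Gaussian with variance at most $4n$. So the second moment tends to one, which proves the claim.

### B.2. Case II: $k\ge3$

Let $j_0\ge2$ be the largest $j<k$ with $\kappa_j\ne0$. Put
$$D=Lj_0,\qquad \ell=\lceil(\log n)^D\rceil,\qquad R'=\ell n^{D-1},\qquad G=\lceil\log^2n\rceil .$$
Then $D\ge2L\ge4$. By (6), for large $n$ we have $GR'\le R$ and
$$\varepsilon^2\lesssim n^{L+1-D}\le1/n.\tag{B.2}$$
Fix an integer $K\ge k$ so large that $TR\,n^{-(K+1)/8}\to0$.

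The proof has four steps. We encode the moments of a source in a feature vector, cancel the low-order features of $x$ by moving other sources, transfer the remaining features to the noise, and show that the total change cannot be detected.

#### Step 1: Hermite features

Let $H_m(\theta)$ be the vector of orthonormal Hermite polynomials of total degree $m$ on $\mathbb R^n$. Mehler's formula reads
$$\sum_{m\ge0}t^m|H_m(\theta)|^2=(1-t^2)^{-n/2}\exp\frac{t|\theta|^2}{1+t}.$$
Taking $t=1/n$ gives the first bound below. The second holds because only multi-indices with all entries even contribute at the origin:
$$|H_m(\theta)|^2\lesssim n^m\quad(|\theta|\le2\sqrt n),\qquad\qquad|H_m(0)|^2\lesssim n^{m/2}.\tag{B.3}$$

Define
$$\Psi(\theta)=\Big(w_m\big(H_m(\theta)-H_m(0)\big)\Big)_{m=1}^{LK},\qquad w_m^{-2}=\ell\,n^{\max(m,D)-1}.$$
We call $m$ the *level*, and let $\Pi$ be the projection onto the levels $m\le D$. Note that $R'w_m^2=1$ on those levels, and that $|\Psi(x)|^2\lesssim n/\ell$.

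For $1\le j\le K$, the polynomial $u(\theta)^{\otimes j}$ has degree $Lj$ and vanishes at zero. Hence
$$u(\theta)^{\otimes j}=B_j\Psi(\theta)$$
for a matrix $B_j$. Its level-$m$ block $B_{j,m}$ is zero for $m>Lj$, and otherwise
$$\|B_{j,m}\|\lesssim n^{-(Lj+m)/4}\,w_m^{-1}.\tag{B.4}$$
To see this, write $\langle v,u(\theta)^{\otimes j}\rangle=M^{-j/2}\langle\tilde v,\theta^{\otimes Lj}\rangle$ with $|\tilde v|=|v|$. By Wick's formula, the level-$m$ coefficient is a bounded sum of contractions of $M^{-j/2}\tilde v$ over $(Lj-m)/2$ pairs of indices. Each contraction multiplies the norm by at most $\sqrt n$, which gives (B.4). In particular,
$$\|B_j(I-\Pi)\|\lesssim\sqrt{\ell/n},\qquad\text{and}\qquad B_j=B_j\Pi\quad\text{for }j\le j_0.\tag{B.5}$$

The first lemma says that $\Psi(x)$ is undetectable in white noise, even after $O(G)$ independent observations.

**Lemma B.1.** *For every fixed $C$, $\ \mathbb E\exp\big(CG\langle\Psi(x),\Psi(x')\rangle\big)\le1+o(1)$.*

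**Proof.** Fix $x'$ and let $f(x)=\langle\Psi(x),\Psi(x')\rangle$. For $2\le p\le n$, hypercontractivity and (B.3) give
$$\|f\|_{L^p}\lesssim\sum_mw_m^2\,n^{m/2}\big(p^{m/2}+n^{m/4}\big).$$
With $m^*=\max(m,D)\ge4$, the $m$th term is at most
$$\ell^{-1}\big(n(p/n)^{m^*/2}+n^{1-m^*/4}\big)\le2p/\ell .$$
For $p>n$, we have $|f|\lesssim n/\ell\le p/\ell$. So $\|f\|_{L^p}\lesssim p/\ell$ for all $p\ge1$. Expanding the exponential bounds the expectation by $1+O(G/\ell)$. ∎

#### Step 2: moving the other sources

Choose $G$ disjoint groups of $R'$ sources. For a source in one of these groups, write $\theta_r=(\xi_r+g_r)/\sqrt2$, with $\xi_r$ and $g_r$ independent standard Gaussian vectors. Let $J_i(\theta)$ be the Jacobian of $\sum_{r\in\text{group }i}\Psi(\theta_r)$ with respect to the parameters of group $i$.

Start from $E_0=\Psi(x)$. For $i=1,\dots,G$, and $r$ in group $i$, define
$$V_i=(\delta_r)_r=J_i(\xi)^{\sf T}\,\Pi E_{i-1},\qquad
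\theta_r'=\theta_r+\delta_r,\qquad
E_i=E_{i-1}-\sum_{r\in\text{group }i}\big(\Psi(\theta'_r)-\Psi(\theta_r)\big).\tag{B.6}$$
For the remaining sources, put $\theta'_r=\theta_r$. Then $E_G$ is the difference between the total features of the $R+1$ sources $(\theta,x)$ and those of the $R$ sources $\theta'$.

The linearization of (B.6) is given by
$$F_i=I-J_i(\theta')J_i(\xi)^{\sf T}\Pi,\qquad A_i=F_i\cdots F_1,\qquad A_0=I .$$

**Lemma B.2.** *W.o.p., the following hold for all $i\le G$.*

1. $|\Pi E_i|\le(1-c)^i|\Psi(x)|$. *In particular, $\Pi E_G$ is negligible.*
2. $|E_i|\lesssim\sqrt{n/\ell}$. *The same bound holds if the last sum in (B.6) is restricted to any subset of group $i$.*
3. $\|J_i(\xi)\|\lesssim1$, $\ \|A_i\|\lesssim1$, *and* $\ |E_i-A_i\Psi(x)|\lesssim(n\ell)^{-1/2}$.

**Proof.** For $1\le d\le LK$, view the derivative $\nabla^d\Psi(\theta)$ as a linear map on $(\mathbb R^n)^{\otimes d}$. By the differentiation rule for Hermite polynomials, $\mathbb E[\nabla^d\Psi\,\nabla^d\Psi^{\sf T}]$ is diagonal. On level $m$ its entries are $w_m^2\,m(m-1)\cdots(m-d+1)$.

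The $d$th derivatives of level $m$ lie in level $m-d$. So the Cauchy–Schwarz inequality and (B.3) give
$$\|\nabla^d\Psi(\theta)\|^2\lesssim\max_m w_m^2n^{m-d}\le1/\ell\qquad(|\theta|\le2\sqrt n).$$
Truncation to this ball changes probabilities and means negligibly. Matrix Bernstein, with $b,V\lesssim1/\ell$, therefore shows that w.o.p.
$$\Big\|\sum_{r\in\text{group }i}\nabla^d\Psi(\theta_r)\nabla^d\Psi(\theta_r)^{\sf T}\Big\|\lesssim1,\qquad\|J_i(\xi)\|\lesssim1.\tag{B.7}$$

The same inequality shows that $J_i(\theta)J_i(\xi)^{\sf T}$ is within $o(1)$ of its mean in operator norm, w.o.p. Since $\theta_r$ and $\xi_r$ have correlation $2^{-1/2}$, this mean is diagonal, with entries $m2^{-(m-1)/2}\in(0,3/2]$ on the levels $m\le D$. Hence
$$\|\Pi-\Pi J_i(\theta)J_i(\xi)^{\sf T}\Pi\|\le1-2c.\tag{B.8}$$

We now argue by induction on $i$. The vector $E_{i-1}$ is independent of group $i$. Given $E_{i-1}$, the displacement $\delta_r$ is a polynomial of degree less than $D$ in $\xi_r$, with $\mathbb E|\delta_r|^2\le D|\Pi E_{i-1}|^2/R'$. Hypercontractivity with $p=\log^2n$ gives, w.o.p.,
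$$\max_r|\delta_r|\lesssim(\log n)^D\sqrt{\frac{n}{\ell R'}}\lesssim\frac1n .$$

Expand $\Psi(\theta_r+\delta_r)$ and its gradient in their finite Taylor series. We have $\sum_r|\delta_r^{\otimes d}|^2\lesssim n^{-2(d-1)}|V_i|^2$, so (B.7) yields
$$\Big|\sum_r\big(\Psi(\theta'_r)-\Psi(\theta_r)\big)-J_i(\theta)V_i\Big|\lesssim\frac{|V_i|}n,\qquad
\|J_i(\theta')-J_i(\theta)\|\lesssim\frac1n.\tag{B.9}$$
The first bound also holds for any subset of the group, with the other $\delta_r$ set to zero.

Since $|V_i|\lesssim|\Pi E_{i-1}|$, (B.8) and (B.9) prove claim 1. The increments $|E_i-E_{i-1}|\lesssim|\Pi E_{i-1}|$ are then bounded by a geometric series, which proves claim 2.

By (B.8) and (B.9), $\Pi F_i=\Pi F_i\Pi$ has norm at most $1-c$. Also, $F_i-I=(F_i-I)\Pi$ has bounded norm. The same geometric series shows that all products of consecutive $F_i$ have uniformly bounded norm. Finally, (B.9) gives $|E_i-F_iE_{i-1}|\lesssim|\Pi E_{i-1}|/n$. Summing these errors proves claim 3. ∎

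#### Step 3: transferring the remaining features to the noise

Let $\gamma$ be the standard Gaussian density on $\mathbb R^M$. For symmetric tensors $q=(q_j)_{j=2}^K$, write the degree-$K$ Taylor polynomial of $\exp\sum_j\langle q_j,v^{\otimes j}\rangle$ as
$$1+\sum_{j=2}^K\langle p_j,v^{\otimes j}\rangle ,$$
with symmetric $p_j$. Define the signed density
$$\gamma_q=\Big(1+\sum_j\langle p_j,(-\nabla)^{\otimes j}\rangle\Big)\gamma .$$
It has integral one. Orthogonality of the Hermite polynomials gives
$$\big\|\langle p_j,\nabla^{\otimes j}\rangle\gamma\big\|_{L^1}\le\sqrt{j!}\,|p_j|,\qquad
\int\frac{\gamma_q\gamma_{q'}}{\gamma}=1+\sum_jj!\,\langle p_j,p'_j\rangle.\tag{B.10}$$
Let $\mu_h$ be the law of $sh$ for $s\sim\nu$, and let $\kappa(h)=(\kappa_jh^{\otimes j}/j!)_{j=2}^K$.

**Lemma B.3.** *If $|h|\le\zeta\le1$ and $|q_j|\le\zeta^j$ for all $j$, then*
$$\|\mu_h*\gamma_q-\gamma_{q+\kappa(h)}\|_{L^1}\lesssim\zeta^{K+1}.$$

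**Proof.** Expand $\gamma_q(\cdot-sh)$ to order $K$ in $s$, and average over $s$. By (B.10), the Taylor remainder has $L^1$ norm $O(\zeta^{K+1})$.

The main term is a polynomial in $-\nabla$ applied to $\gamma$. By the relation between moments and cumulants, it agrees through degree $K$ with the polynomial that defines $\gamma_{q+\kappa(h)}$. Its coefficient in each degree $j>K$ has norm $O(\zeta^j)$, so (B.10) bounds these terms too. ∎

Work on the event of Lemma B.2, intersected with the event that all $|\theta_r|\le2\sqrt n$. Given $(\theta,x)$, one snapshot has law
$$\mu_{\varepsilon u(x)}*\mu_{\varepsilon u(\theta_1)}*\dots*\mu_{\varepsilon u(\theta_R)}*\gamma .$$
Use Lemma B.3 to merge the first factor into $\gamma$. Then go through the groups in order, replacing one $\theta_r$ at a time by $\theta'_r$. Each replacement uses the lemma twice, and adds $\kappa(\varepsilon u(\theta_r))-\kappa(\varepsilon u(\theta_r'))$ to $q$.

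We check that the lemma applies. At every stage $q_j=\kappa_j\varepsilon^jB_jE/j!$, where $E$ is one of the vectors in claim 2 of Lemma B.2. By (B.2), (B.4) and (B.5),
$$|q_j|\lesssim n^{-j/2}+n^{D/2-1/4-j(2D-L-2)/4}\lesssim n^{-j/8}.$$
Indeed, the second exponent equals $(L-D)/2+3/4\le-1/4$ at $j=2$, and it falls by at least one with each increase of $j$. So we may take $\zeta=Cn^{-1/8}$.

By the choice of $K$, the law of one snapshot is within $o(1/T)$ in $L^1$ of
$$\mu_{\varepsilon u(\theta'_1)}*\dots*\mu_{\varepsilon u(\theta'_R)}*\gamma_q,\qquad q_j=\frac{\kappa_j\varepsilon^j}{j!}B_jE_G.\tag{B.11}$$
The $T$-fold products are then within $(1+o(1/T))^T-1=o(1)$ of each other.

For the final $q$ in (B.11), Lemma B.2 and (B.5) show the following:

* $q_j$ is negligible for $j\le j_0$;
* $q_j=0$ for $j_0<j<k$, since $\kappa_j=0$;
* $|q_j|\lesssim\varepsilon^j$ for $j\ge k$.

Consequently $p_j$ is negligible for $j<k$, the difference $p_k-q_k$ is negligible, and $|p_j|\lesssim\varepsilon^j$ for $j>k$. Put
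$$Q=\sqrt{T/k!}\;\kappa_k\varepsilon^kB_k(I-\Pi).$$
By (B.1), (B.2) and (B.5), $\|Q\|\lesssim1$ and $T\varepsilon^{2k+2}=o(1)$. For any two such configurations, with residuals $E_G$ and $E_G'$, the integral in (B.10) is positive and satisfies
$$\Big(\int\frac{\gamma_q\gamma_{q'}}\gamma\Big)^T\le\exp\big(\langle QE_G,QE'_G\rangle+o(1)\big),\tag{B.12}$$
where the $o(1)$ is uniform.

#### Step 4: the second moment

Let $g'_r=g_r+\sqrt2\,\delta_r$, so that $\theta'_r=(\xi_r+g'_r)/\sqrt2$. Let $\omega$ consist of all the $\xi_r$ and $g'_r$, together with the parameters of the unmoved sources. The parameters $\theta'$ and the matrices $A_i$ are functions of $\omega$ alone. The quantities $\theta$, $V_i$, $E_i$ and $q$ are functions of $(x,\omega)$.

Let $\mathbb P_1$ be the law of $(x,\omega)$ constructed in Step 2. Let $\mathbb P_0$ make $\omega$ and $z_1,\dots,z_T$ independent standard Gaussian vectors.

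Write $g_{(i)}$ and $g'_{(i)}$ for the variables of group $i$, and put $m_i=\sqrt2\,V_i$. The shift $m_i$ is determined by $x$, the earlier groups, and the $\xi_r$ of group $i$. Given $x$, the density of $\omega$ with respect to $\mathbb P_0$ is therefore
$$W_x=\prod_{i=1}^G\exp\big(\langle m_i,g'_{(i)}\rangle-|m_i|^2/2\big).$$

Define matrices that depend only on $\omega$:
$$C_i=\sqrt2\,J_i(\xi)^{\sf T}\Pi A_{i-1}\quad(i\le G),\qquad C_{G+1}=QA_G .$$
Replace $C_i$ by zero if its norm exceeds a large constant $C_*$. On the event of Lemma B.2, no replacement occurs.

Let $\bar W_x$ be defined like $W_x$, with $\bar m_i=C_i\Psi(x)$ in place of $m_i$. Then
$$\log W_x-\log\bar W_x=\sum_{i=1}^G\big(\langle m_i-\bar m_i,g_{(i)}\rangle+|m_i-\bar m_i|^2/2\big).$$
Under $\mathbb P_1$, $g_{(i)}$ is standard Gaussian and independent of $m_i-\bar m_i$. By claim 3 of Lemma B.2, $|m_i-\bar m_i|\lesssim n^{-1/2}$ w.o.p. So the displayed difference is at most $n^{-1/3}$ w.o.p.

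Let $\mathcal G$ be the set of $(x,\omega)$ on which this bound and the events used in Step 3 hold. Define the signed likelihood ratio
$$\mathcal L(\omega,z)=\mathbb E_x\Big[\mathbf 1_{\mathcal G}(x,\omega)\,W_x(\omega)\prod_{t=1}^T\frac{\gamma_{q(x,\omega)}(z_t)}{\gamma(z_t)}\Big].$$

Consider the kernel that draws fresh source samples and outputs $y_t=\varepsilon\sum_{r\le R}s_{rt}u(\theta'_r)+z_t$. It maps $\mathbb P_0$ to $P_R$. By (B.11), it maps $\mathcal L\,\mathbb P_0$ to a signed measure within $o(1)$ of $P_{R+1}$ in $L^1$. Hence
$$2\,d_{\rm TV}(P_R,P_{R+1})\le\mathbb E_0|\mathcal L-1|+o(1).$$
Since $\mathbb E_0\mathcal L=\mathbb P_1(\mathcal G)\to1$, it remains to show that $\mathbb E_0\mathcal L^2\le1+o(1)$.

Integrate over $z$ using (B.12). On $\mathcal G$, we may replace $E_G$ and $E'_G$ by $A_G\Psi(x)$ and $A_G\Psi(x')$. This changes the exponent by
$$O\big(\sqrt{n/\ell}\cdot(n\ell)^{-1/2}\big)=o(1).$$
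Next replace $W$ by $\bar W$. The integrand is then positive, so the indicators can be dropped:
$$\mathbb E_0\mathcal L^2\le e^{o(1)}\,\mathbb E_{x,x'}\mathbb E_0\Big[\bar W_x\bar W_{x'}\exp\langle C_{G+1}\Psi(x),C_{G+1}\Psi(x')\rangle\Big].\tag{B.13}$$

The expectation in (B.13) is the second moment of the likelihood ratio in a sequential Gaussian experiment with $G+1$ stages. The $\xi_r$ and the unmoved sources are observed first. Stage $i$ then outputs standard Gaussian noise under the null hypothesis, and $C_i\Psi(x)$ plus that noise under the alternative. The matrix $C_i$ depends only on what was observed before stage $i$.

This experiment can be simulated from a simpler one. Let $U_1,\dots,U_{G+1}$ be independent white noise vectors under the null hypothesis, each shifted by $C_*\Psi(x)$ under the alternative. At stage $i$, output $C_iU_i/C_*$ plus fresh Gaussian noise with covariance $I-C_iC_i^{\sf T}/C_*^2$. This is a valid covariance because $\|C_i\|\le C_*$, and the output has the required law under both hypotheses.

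The chi-square divergence cannot increase under this simulation. Therefore
$$\mathbb E_0\mathcal L^2\le e^{o(1)}\,\mathbb E\exp\big(C_*^2(G+1)\langle\Psi(x),\Psi(x')\rangle\big)\le1+o(1)$$
by Lemma B.1. ∎
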